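# Why neural networks are overconfident at a finite distance from the training data and inside the image domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier should not be confident where it has seen no data. Hein, Andriushchenko and Bitterwolf proved that the confidence of a ReLU network tends to one along almost every ray, provided that no linear piece has two identical rows. We replace this limit by an inequality which holds at every scale and for all weights, and which also covers GELU, attention and normalization layers. For ReLU networks it gives a dimension-free rate, optimal up to a factor depending only on the depth. We then turn to bounded domains. We determine exactly the logit margin which the row condition forces in a ball of any norm. Finally, we drop the row condition for fully connected networks of fixed depth, bounded norm and width proportional to the input dimension $d$. After a small Gaussian perturbation of any such network, every image in $[0,1]^d$ is close to an image with confidence $1-e^{-\Theta(\sqrt d)}$.

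## 1. Introduction

The confidence of a classifier is often used to decide whether a prediction can be trusted. Neural networks, however, can be almost certain on inputs which resemble nothing in their training set [2]. Hein, Andriushchenko and Bitterwolf gave an explanation [1, Theorem 3.1]: if no linear piece of a ReLU network has two identical rows, then for almost every $x$ the confidence at $\alpha x$ tends to one as $\alpha\to\infty$. This does not say how large $\alpha$ has to be, and it needs piecewise linearity and the row condition. As its authors point out, it also does not apply to images, which lie in $[0,1]^d$.

Most later work changes the model in order to avoid this limit [3, 4, 5]. Ulmer and Cinà [6] extend the limit theorem to the scaling of single coordinates and to ensembles, again under conditions on the linear pieces, and ask about GELU networks. Xu et al. [7] give rates for linear extrapolation along rays in the kernel regime. The closest finite-scale result we know is due to Lezeau and Lotz [8]. For smooth Pfaffian networks they bound the probability that a random input lies near the decision boundary. This concerns distance rather than confidence, and the constants grow exponentially with $d$.

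On bounded domains, the closest results show that adversarial examples exist for networks with centered random weights [9, 10, 11] and for lazily trained two-layer networks [12]. They find a very small perturbation which changes the label of a fixed or typical input. We allow larger perturbations, but ask for confidence close to one near all inputs at once, and for weights near an arbitrary given network.

In this paper we prove three results.

- Theorem 3.1 bounds the probability of low confidence at every finite scale for a large class of architectures. It contains the theorem of [1].
- Theorem 4.1 gives the exact worst-case form of that theorem on a bounded ball.
- Theorem 4.2 shows that in high dimension overconfidence occurs throughout the image cube, with no row condition.

The first result uses the rotation argument with which Kane [13] bounded the Gaussian surface area of polynomial threshold functions. The second rests on the plank theorem of Ball [14] and a partition theorem of Akopyan and Karasev [15]. The third is a smoothed analysis in the sense of Spielman and Teng [16].

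## 2. Neural networks produce tame margin functions

Let $f:\mathbb R^d\to\mathbb R^K$ with $K\ge2$. For $v\in\mathbb R^K$, let $\operatorname{gap}(v)$ be the largest entry minus the second largest. This function is 2-Lipschitz in the maximum norm. The *margin* is $m(z)=\operatorname{gap}(f(z))$, and the *confidence* is $p(z)=\max_k e^{f_k(z)}/\sum_r e^{f_r(z)}$. They satisfy
$$1-(K-1)e^{-m(z)}\le p(z)\le \frac1{1+e^{-m(z)}}.\tag{1}$$
Thus it suffices to study the margin.

**Definition 2.1.** A *ReLU network of size* $(n_1,\dots,n_L)$ is a composition $F_L\circ\dots\circ F_1$ followed by an affine map. Each $F_l$ is a continuous map between Euclidean spaces which is affine on every cell of an arrangement of at most $n_l$ hyperplanes. We put $N=\prod_{l=1}^L(n_l+1)$.

A dense or convolutional layer with $n_l$ ReLU or leaky ReLU units has this form. Skip connections and average pooling need no hyperplanes, and a maximum of $q$ numbers needs $\binom q2$. If a convex set has no two points strictly on opposite sides of one of the hyperplanes, it lies in a closed cell, so $F_l$ is affine on it.

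**Definition 2.2.** Fix a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The *row separation* of a ReLU network on a set $B$ is the minimum of $\|v_i-v_j\|_*$ over $i\neq j$ and over all linear regions whose intersection with $B$ has interior points. Here $v_1,\dots,v_K$ are the rows of the linear part of $f$ on the region.

The hypothesis of [1] makes the row separation on $\mathbb R^d$ positive.

We call an architecture *definable* if its output, as a function of input and weights, is definable in an o-minimal expansion of the real field. This holds for every finite computation built from arithmetic, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ [18]. It therefore holds for ReLU, GELU, SiLU, gating, attention and normalization; see also [20]. We use three facts from [19].

- **(O1)** Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable are eventually monotone.
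- **(O2)** A definable function on $\mathbb R^d$ is $C^1$, with definable gradient, on a definable open set of full measure.
- **(O3)** The sets in a definable family have a uniformly bounded number of connected components.

## 3. Why neural networks are overconfident at a finite distance

A network can keep its margin small on a large set by being flat or by oscillating. We first limit the oscillation. Call $M$ a *crossing bound* for $f$ if, for any $x,a,b\in\mathbb R^d$, the set
$$\{\theta\in(0,2\pi):\ m(x+a\cos\theta+b\sin\theta)=\tau\}$$
has at most $M$ isolated points for all but finitely many $\tau>0$.

**Lemma 3.1.** *Every definable architecture has a finite crossing bound which does not depend on the weights. For ReLU networks of size $(n_1,\dots,n_L)$ one can take $M=8(K-1)\prod_{l}(2n_l+1)$.*

Proofs are given in the appendix. The lemma leads to the first main result.

**Theorem 3.1.** *Let $f$ be a definable network with arbitrary weights and crossing bound $M$, and let $x_0\in\mathbb R^d$.*

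*(a) For all $\alpha,t>0$ and $Z\sim\mathcal N(x_0,\alpha^2I)$,*
$$\mathbb E\Big[\|\nabla m(Z)\|_2\,\mathbf 1\{m(Z)\le t\}\Big]\le\frac{M\,t}{\sqrt{8\pi}\,\alpha}.$$

*(b) For almost every $x$, as $\alpha\to\infty$, either the softmax probability of one class at $x_0+\alpha x$ tends to one, or $\|\nabla m(x_0+\alpha x)\|_2=O(1/\alpha)$.*

Almost everywhere, $\nabla m$ is the difference of the Jacobian rows of the two leading classes. So the only way to avoid overconfidence is to let these two rows merge at rate $1/\alpha$. A positive row separation excludes this, and we recover the theorem of [1].

Both parts are sharp. A binary linear classifier has $M=4$, and it attains the constant in (a) as $t\to0$ when $x_0$ is on its decision boundary. For $d\geq2$, the normalized classifier $f(z)=(z_1/\sqrt{1+\|z\|_2^2},\,0)$ has bounded margin, and $\alpha\|\nabla m(\alpha x)\|_2$ has a positive limit for almost every $x$.

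**Corollary 3.1.** *Let $f$ be a ReLU network of size $(n_1,\dots,n_L)$ with Euclidean row separation $\gamma>0$ on $\mathbb R^d$. For all $x_0$, all $\alpha,t>0$ and $Z\sim\mathcal N(x_0,\alpha^2I)$,*
$$\mathrm P\big(m(Z)\le t\big)\le 1.6\,(K-1)\prod_{l=1}^L(2n_l+1)\,\frac{t}{\gamma\alpha}.$$
*Conversely, for all $d,K,n_1,\dots,n_L,\gamma,x_0,\alpha$ there is such a network with*
$$\mathrm P\big(m(Z)\le t\big)\ge0.48\,\min\Big\{1,\ (K-1)\prod_{l=1}^L(n_l+1)\,\frac t{\gamma\alpha}\Big\}\quad\text{for all }t>0.$$

By (1), the choice $t=\log((K-1)/\epsilon)$ bounds the probability that the confidence is below $1-\epsilon$. The bound involves neither the biases nor the center $x_0$. It is also free of $d$, although the number of linear regions can be exponential in $d$. It is optimal up to a factor $2^{L+2}$.

## 4. Why a bounded domain does not prevent overconfidence

The row condition forces a large margin without any passage to infinity.

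**Theorem 4.1.** *Let $B$ be a closed ball of radius $\rho$ in any norm on $\mathbb R^d$. Let $f$ be a ReLU network of size $(n_1,\dots,n_L)$ with row separation $\gamma>0$ on $B$.*

*(a) There is $z\in B$ with*
$$m(z)\ge\frac{\gamma\rho}{(K-1)\prod_{l=1}^L(n_l+1)}.$$
*For every norm, ball, size, $K$ and $\gamma$, there is such a network whose largest margin on $B$ equals this bound.*

*(b) If the norm is $\|\cdot\|_\infty$ and $Z$ is uniform on $B$, then $\mathrm P(m(Z)\le t)\le dKNt/(\gamma\rho)$ for all $t>0$.*

This applies to $[0,1]^d$ and to each of its subcubes, with rows compared in the $\ell_1$-norm. The factor $N$ cannot be improved, but it comes from networks which fold the input space very precisely. We now show that slightly perturbed networks lose no such factor and need no row condition.

Fix $L\ge1$ and $\Lambda\ge2$. Consider the fully connected network
$$g^{(0)}(z)=z,\qquad f^{(l)}=W^{(l)}g^{(l-1)}+b^{(l)},\qquad g^{(l)}=\sigma(f^{(l)}),\qquad f=f^{(L+1)},$$
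with hidden widths $d/\Lambda\le n_l\le\Lambda d$ and $2\le K\le\Lambda d$ classes. Writing $a_+=\max\{a,0\}$, we assume
$$|\sigma(0)|\le\Lambda,\qquad \Lambda^{-1}|a_+-b_+|\le|\sigma(a)-\sigma(b)|\le\Lambda|a-b|\quad\text{for all }a,b\in\mathbb R.\tag{2}$$
ReLU, leaky ReLU, ELU, GELU, SiLU and softplus satisfy this. We measure the parameters $w=(W^{(l)},b^{(l)})_{l\le L+1}$ by
$$\|w\|=\max_l\max\big\{\|W^{(l)}\|_{\rm op},\ \|b^{(l)}\|_2/\sqrt d\big\}.$$

**Theorem 4.2.** *Let $\rho\in(0,1]$. There are $c>0$ and $d_0$, depending only on $L,\Lambda,\rho$, such that the following holds for $d\ge d_0$. Let $\bar w$ be any parameters with $\|\bar w\|\le\Lambda$. Obtain $w$ by adding independent $\mathcal N(0,s_l^2/d)$ variables to the entries of each $\bar W^{(l)}$, where $s_l\in[1/\Lambda,\Lambda]$. Then with probability at least $1-e^{-d}$, simultaneously for all $w'$ with $\|w'-w\|\le c$ and all $x\in[0,1]^d$,*
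$$c\sqrt d\ \le\ \max\big\{m_{w'}(z):\ z\in[0,1]^d,\ \|z-x\|_\infty\le\rho\big\}\ \le\ \sqrt d/c.$$

Thus $\sqrt d$ plays the role which $\alpha$ has in [1]: every image is close to one with confidence at least $1-Ke^{-c\sqrt d}$. This includes images far from the data. A Euclidean ball of radius $\sqrt d/10$ has volume at most $(2\pi e/100)^{d/2}<2^{-d}$. With $n$ training points and $\rho=1/20$, the point $z$ is therefore at distance at least $\sqrt d/20$ from all of them, except for a fraction $n2^{-d}$ of the centers $x$.

The network $\bar w$ may have exactly uniform confidence away from its training data. For $s_l=1/\Lambda$ the proof gives $\|w-\bar w\|\le4/\sqrt\Lambda$, and $\Lambda$ can be enlarged freely. Hence, within any fixed distance of $\bar w$, there is a ball of everywhere overconfident networks whose radius does not depend on $d$.

The choice $\bar w=0$ covers the usual Gaussian initialization, and $w'$ may depend on $w$ in any way. So no training method, including the adversarial confidence enhancing training of [1], can remove the effect while staying within distance $c$ of the initialization. This distance allows each hidden weight matrix to change by a constant fraction of its Frobenius norm.

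## 5. Conclusion

The overconfidence found in [1] occurs at an explicit finite scale, extends beyond piecewise affine networks, and persists on bounded domains. Corollary 3.1 and Theorem 4.1 are worst-case results, so their constants are large for large networks. Theorem 4.2 has the optimal order in $d$, but our constant $c$ decreases very quickly with the depth, and the proof gives no efficient way to find $z$. It would be useful to have a version with moderate constants which also covers convolutional layers.

# Appendix

## A. Proofs

### A.1 Proof of Lemma 3.1

The sets $\{(u,v):u^2+v^2=1,\ m(x+ua+vb)=\tau\}$ form a definable family, indexed by $x,a,b,\tau$ and the weights. Isolated points are connected components, so (O3) gives the first claim.

For the second claim, call $\theta\mapsto c_0+c_1\cos\theta+c_2\sin\theta$ a *sinusoid*. A sinusoid which is not identically zero has at most two zeros in $(0,2\pi)$. Suppose that the inputs of $F_l$ are sinusoids on an interval. The affine functions defining the hyperplanes of $F_l$ are then sinusoids too. Cut the interval at the zeros of those which do not vanish identically. This gives at most $2n_l+1$ intervals, on each of which the outputs of $F_l$ are sinusoids. By induction, $(0,2\pi)$ is cut into at most $\prod_l(2n_l+1)$ open intervals on which all logits are sinusoids.

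Exclude the finitely many $\tau$ which are values of the margin at a cut point, or critical values of some $f_i-f_j$ on one of the intervals. It remains to show that each interval contains at most $8(K-1)$ solutions of $m=\tau$.

Two distinct sinusoids meet at most twice. Hence the labels of the successive pieces of a maximum of $K$ sinusoids contain no subsequence $i,j,i,j$ with $i\ne j$. Such a sequence with distinct neighbors has length at most $2K-1$ [21]. So the maximum has at most $2K-2$ corners.

We now use a sampling argument in the manner of [22]. Lower each logit by $\tau$, independently with probability $1/2$. Let $\theta$ be a solution, with leading class $i$ and a runner-up $j$. With probability $1/4$, $f_i$ is lowered and $f_j$ is not. Then $f_i-\tau$ and $f_j$ both attain the maximum of the modified logits at $\theta$. Their derivatives differ by the choice of $\tau$, so $\theta$ is a corner. Taking expectations, there are at most $4(2K-2)$ solutions. ∎

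### A.2 Proof of Theorem 3.1

(a) Let $U$ be the open set given by (O2) for $m$. Let $X,Y$ be independent standard Gaussian vectors, and put
$$X_\theta=X\cos\theta+Y\sin\theta,\qquad X'_\theta=-X\sin\theta+Y\cos\theta .$$
For each $\theta$ these are again independent standard Gaussian vectors. The function $h(\theta)=m(x_0+\alpha X_\theta)$ is $C^1$ on the open set $O=\{\theta\in(0,2\pi):x_0+\alpha X_\theta\in U\}$, where
$$h'(\theta)=\alpha\langle\nabla m(x_0+\alpha X_\theta),X'_\theta\rangle .$$
Changing variables on each component of $\{\theta\in O:h'(\theta)\ne0\}$ gives
$$\int_O|h'|\,\mathbf 1\{h\le t\}\,d\theta=\int_0^t\#\{\theta\in O:h(\theta)=\tau,\ h'(\theta)\ne0\}\,d\tau\le Mt,\tag{3}$$
because the counted solutions are isolated. We have $\mathbb E|\langle v,X'_\theta\rangle|=\sqrt{2/\pi}\,\|v\|_2$. By Tonelli's theorem and independence, the left side of (3) has expectation
$$2\pi\,\alpha\sqrt{2/\pi}\ \mathbb E\big[\|\nabla m(Z)\|_2\mathbf 1\{m(Z)\le t\}\big].$$
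This proves (a).

(b) By Fubini's theorem, for almost every $x$ the set $\{\alpha>0:x_0+\alpha x\notin U\}$ is null, and hence finite by (O1). For such $x$, (O1) shows that
$$\mu(x)=\lim_{\alpha\to\infty}m(x_0+\alpha x),\qquad\lambda(x)=\lim_{\alpha\to\infty}\alpha\|\nabla m(x_0+\alpha x)\|_2$$
exist in $[0,\infty]$. Multiply (a) by $\alpha$ and apply Fatou's lemma along $\alpha=1,2,\dots$ to get
$$\mathbb E[\lambda(X)\mathbf 1\{\mu(X)<t\}]\le Mt/\sqrt{8\pi}.$$
Letting $t$ run through the positive integers, we find that $\lambda<\infty$ almost everywhere on $\{\mu<\infty\}$. If instead $\mu(x)=\infty$, then by (O1) one class leads for all large $\alpha$, and its probability tends to one by (1). ∎

### A.3 The extremal network

We use the standard composition of sawtooth maps; see [17]. Fix a norm, a center $x_0$, a radius $\rho$ and a vector $u$ with $\|u\|_*=1$. Let $T_q:\mathbb R\to\mathbb R$ be the continuous piecewise affine function with $T_q(j/q)=j\bmod2$ for $j=0,\dots,q$ and with kinks only at $1/q,\dots,(q-1)/q$. It consists of $q-1$ ReLU units and a linear skip connection. Its slopes are $\pm q$, it maps $[0,1]$ onto itself, and it preserves the uniform distribution there. Put
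$$\xi(z)=\frac{\langle u,z-x_0\rangle+\rho}{2\rho},\qquad y=\frac{2\rho}N\,T_{n_L+1}\circ\dots\circ T_{n_1+1}\circ\xi,\qquad\eta=\frac\rho{(K-1)N},$$
$$f_1=0,\qquad f_{k+1}=f_k+\gamma\big(y-(2k-1)\eta\big)\quad(1\le k<K).$$
This network has size $(n_1,\dots,n_L)$. Since $\nabla y=\pm u$, its row separation is $\gamma$ on every ball and on $\mathbb R^d$. The increments $f_{k+1}-f_k$ decrease in $k$, so the two largest logits are neighbors and
$$m=\gamma\min_{1\le k<K}|y-(2k-1)\eta|.$$
If $\xi\in[0,1]$, then $y\in[0,2(K-1)\eta]$ and $m\le\gamma\eta$. If $\xi$ is uniform on $[0,1]$, then $m$ is uniform on $[0,\gamma\eta]$.

### A.4 Proof of Corollary 3.1

Outside finitely many hyperplanes, $\nabla m$ is a difference of two distinct rows, so $\|\nabla m\|_2\ge\gamma$. The upper bound follows from Theorem 3.1(a), Lemma 3.1 and $8/\sqrt{8\pi}<1.6$.

For the lower bound, use A.3 with the Euclidean norm and $\rho=\alpha$. On $[0,1]$ the density of $\xi(Z)$ is at least $2e^{-1/2}/\sqrt{2\pi}>0.48$. Hence $\mathrm P(m(Z)\le t)\ge0.48\min\{1,t/(\gamma\eta)\}$. ∎

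### A.5 Proof of Theorem 4.1

We use two results, valid for balls in any norm on $\mathbb R^d$.

- **Ball [14, Corollary in §1].** Given a ball of radius $r$ and at most $n$ hyperplanes, the ball contains a ball of radius $r/(n+1)$ whose interior meets none of the hyperplanes.
- **Akopyan and Karasev [15, Corollary 3.3].** Let $\ell_1,\dots,\ell_K$ be distinct affine functions and $B'$ a ball. The inradii of the nonempty sets $B'\cap\{\ell_k\ge\ell_j\text{ for all }j\}$ sum to at least the radius of $B'$.

(a) We construct balls $B=B_0\supseteq\dots\supseteq B_L$ such that $F_l\circ\dots\circ F_1$ is affine on $B_l$. Given $B_{l-1}$, pull back the hyperplanes of $F_l$ by the affine map which represents the first $l-1$ layers there. Each preimage is empty, all of $\mathbb R^d$, or a hyperplane. Apply Ball's result to those which are hyperplanes. This gives $B_l$, with radius smaller by the factor $n_l+1$. Its image is convex and has no two points strictly on opposite sides of a hyperplane of $F_l$, so $F_l$ is affine on that image.

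Thus $f_k=\ell_k$ on $B_L$ for affine functions $\ell_k$ with gradients $v_k$, and $\|v_k-v_j\|_*\geq\gamma$ for $j\neq k$. Let $B_L$ have center $z_0$ and radius $r=\rho/N$. Let $B'$ be the concentric ball of radius $rK/(K-1)$. By the second result, $B'$ contains a ball of radius $r/(K-1)$ on which one function $\ell_k$ is maximal. Its center $z$ satisfies
$$\|z-z_0\|\le\frac{rK}{K-1}-\frac r{K-1}=r,$$
so $z\in B_L$. For $j\ne k$, the function $\ell_k-\ell_j$ is nonnegative on the small ball. Therefore
$$f_k(z)-f_j(z)=\ell_k(z)-\ell_j(z)\ge\frac r{K-1}\|v_k-v_j\|_*\ge\frac{\gamma\rho}{(K-1)N}.$$
For the network of A.3, centered at the center of $B$, we have $\xi(B)=[0,1]$. Its largest margin on $B$ is $\gamma\eta$, which equals this bound.

(b) By the induction in A.1, with one zero in place of two, $f$ has at most $N$ affine pieces on any segment. On each piece and for each $k$, the set $\{f_k-f_j\ge\tau\text{ for all }j\ne k\}$ is an interval. A solution of $m=\tau$ with nonzero derivative is an endpoint of one of these intervals, so there are at most $2KN$ such solutions. Apply the change of variables (3) on the chords of $B$ parallel to the $i$-th axis, which have length $2\rho$. This gives
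$$\mathbb E[|\partial_im(Z)|\mathbf 1\{m(Z)\le t\}]\le KNt/\rho .$$
Sum over $i$ and use that $\|\nabla m\|_1\ge\gamma$ almost everywhere on $B$. ∎

### A.6 Proof of Theorem 4.2

Every small subcube contains exponentially many well separated points. We show that a fixed fraction of them stays separated through the hidden layers, and that the output layer gives one of them a large margin. Each step will fail with probability at most $e^{-Ad}$, for $A$ as large as we like, which allows a union bound over all subcubes.

We use the following standard facts [23, 24].

- **(G1)** An $n'\times n$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt{n'}+t$ with probability at most $e^{-t^2/2}$.
- **(G2)** (Sudakov) If $g$ is standard Gaussian and the points of a finite set $T$ have mutual distances at least $\delta$, then $\mathbb E\max_{y\in T}\langle g,y\rangle\ge c_0\delta\sqrt{\log|T|}$, where $c_0>0$ is absolute.
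- **(G3)** If all points of $T$ have norm at most $C$, this maximum is at least $t$ below its mean with probability at most $e^{-t^2/(2C^2)}$.

Fix constants $C,A,\delta>0$. A *$\delta$-code* is a set $T$ in some $\mathbb R^n$ with $e^{d/10}\le|T|\le2^d$, whose points have Euclidean norm at most $C$ and mutual distances at least $\delta$. In the next two lemmas, all constants and the meaning of "large $d$" depend only on $C,A,\delta,\Lambda$.

**Lemma A.1 (hidden layer).** *There is $\delta'>0$ such that the following holds for large $d$. Let $T\subset\mathbb R^n$ be a $\delta$-code, let $d/\Lambda\le n'\le\Lambda d$, and let $h:T\to\mathbb R^{n'}$ satisfy $\|h(y)\|_2\le C\sqrt d$. Let $G\in\mathbb R^{n'\times n}$ have independent $\mathcal N(0,s^2)$ entries with $s\ge1/\Lambda$. With probability at least $1-e^{-Ad}$, either $\|G\|_{\rm op}>C\sqrt d$, or there is $T'\subseteq T$ with $|T'|\ge|T|/2$ such that the vectors $\sigma(h(y)+Gy)/\sqrt d$, $y\in T'$, have mutual distances at least $\delta'$.*

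*Proof.* Put $a(y)=h(y)+Gy$ and $C_1=C+C^2$.

*Step 1: one point.* Let $\mu\in\mathbb R^{n'}$ have norm at most $C_1\sqrt d$. Let $\zeta$ have independent centered Gaussian coordinates with standard deviation at least $\delta/(4\Lambda)$. At least $n'/2$ coordinates of $\mu$ are at least $-C_1\sqrt{2\Lambda}$. For each of these, $\mathrm P(\mu_j+\zeta_j\ge1)\ge\pi_0$ with a constant $\pi_0>0$. Put $\beta=\pi_0/(4\Lambda)$. The expected number of $j$ with $\mu_j+\zeta_j\geq1$ is at least $2\beta d$, so Chernoff's bound gives
$$\mathrm P\big(\#\{j:\mu_j+\zeta_j\ge1\}<\beta d\big)\le e^{-\beta d/4}.\tag{4}$$
Call $y\in T$ *dead* if fewer than $\beta d$ coordinates of $a(y)$ are at least $1$.

*Step 2: few points are dead.* Let $J=\lceil4(A+1)/\beta\rceil$. Call $(y_1,\dots,y_J)\in T^J$ *free* if each $y_i$ has distance at least $\delta/4$ from the linear span of its predecessors. Fix a free tuple, let $P_i$ be the orthogonal projection onto the span of $y_1,\dots,y_i$, and put $P_0=0$. The event
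$$D_i=\{y_1,\dots,y_i\text{ are dead and }\|GP_i\|_{\rm op}\le C\sqrt d\}$$
is determined by $GP_i$, and $D_i\subseteq D_{i-1}$. Write
$$a(y_i)=\big(h(y_i)+GP_{i-1}y_i\big)+G(I-P_{i-1})y_i .$$
On $D_{i-1}$ the first term has norm at most $C_1\sqrt d$. The second is independent of $GP_{i-1}$ and satisfies the assumptions on $\zeta$. So (4) gives $\mathrm P(D_i)\le e^{-\beta d/4}\mathrm P(D_{i-1})$, and hence $\mathrm P(D_J)\le e^{-(A+1)d}$.

Consider the points of $T$ within $\delta/4$ of a subspace of dimension less than $J$. Their projections have mutual distances at least $\delta/2$ and lie in a ball of radius $C$. By comparing volumes, there are at most $(1+4C/\delta)^J$ of them, which is at most $|T|/4$ for large $d$. If at least half of $T$ is dead, we can therefore choose free tuples of dead points in at least $(|T|/4)^J$ ways. By Markov's inequality,
$$\mathrm P\big(\text{at least half of }T\text{ is dead and }\|G\|_{\rm op}\le C\sqrt d\big)\le4^Je^{-(A+1)d}.$$

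*Step 3: separation.* For $y\ne y'$, the coordinates of $a(y)-a(y')$ are independent Gaussians with standard deviation at least $\delta/\Lambda$. Let $0<u<\min\{1,\delta/\Lambda\}$. Each coordinate has absolute value below $u$ with probability at most $u\Lambda/\delta$. The probability that some pair has at least $\beta d/2$ such coordinates is at most
$$4^d\,2^{\Lambda d}\,(u\Lambda/\delta)^{\beta d/2}.$$
Choose the constant $u$ so that this is at most $e^{-(A+1)d}$.

The exceptional events of Steps 2 and 3 have total probability at most $e^{-Ad}$ for large $d$. Suppose that neither occurs and that $\|G\|_{\rm op}\le C\sqrt d$. Let $T'$ consist of the points which are not dead, so $|T'|\geq|T|/2$. For distinct $y,y'\in T'$, at least $\beta d/2$ coordinates satisfy both $a_j(y)\ge1$ and $|a_j(y)-a_j(y')|\ge u$. For these, $|a_j(y)_+-a_j(y')_+|\ge u$. By (2) we can take $\delta'=u\sqrt{\beta/2}/\Lambda$. ∎

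**Lemma A.2 (output layer).** *There is $c_1>0$ such that the following holds for large $d$. Let $T\subset\mathbb R^n$ be a $\delta$-code, let $2\le K\le\Lambda d$, and let $h:T\to\mathbb R^K$ be arbitrary. For a standard Gaussian matrix $G\in\mathbb R^{K\times n}$,*
$$\mathrm P\Big(\max_{y\in T}\operatorname{gap}(h(y)+Gy)\le c_1\sqrt d\Big)\le e^{-Ad}.$$

*Proof.* *Step 1: a weaker bound at every noise level.* Put $a=c_0\delta/12$ and $\kappa=a^2/(4C^2)$. We claim that for large $d$, every $h$ and every $s>0$,
$$\mathrm P\Big(\max_{y\in T}\operatorname{gap}(h(y)+sGy)\le sa\sqrt d\Big)\le e^{-\kappa d}.\tag{5}$$
Some index $k$ is a maximal coordinate of $h(y)$ on a subset $T'$ with $|T'|\ge|T|/K\ge e^{d/16}$. Let $G_k$ be the $k$-th row of $G$, and let $y^*$ maximize $\langle G_k,y\rangle$ over $T'$. By (G2), the maximum has mean at least $3a\sqrt d$. By (G3), it exceeds $2a\sqrt d$ except with probability $e^{-2\kappa d}$.

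The point $y^*$ is independent of the other rows. Hence for each $j\ne k$ we have $\langle G_j,y^*\rangle\le a\sqrt d$ except with probability $e^{-2\kappa d}$. Outside these $K$ exceptional events, the gap at $y^*$ exceeds $sa\sqrt d$. Since $K\le e^{\kappa d}$ for large $d$, (5) follows.

*Step 2: amplification.* Put
$$J=\lceil(A+1)/\kappa\rceil,\qquad H=C\sqrt{2(A+2)},\qquad r=\min\{1/2,\ a/(8H)\}.$$
Let $t_i=t_1r^{i-1}$, with $t_1>0$ chosen so that $\sum_{i=1}^Jt_i^2=1$. We may write $G=\sum_{i=1}^Jt_iG^i$ with independent standard Gaussian matrices $G^i$. Let $h_i(y)=h(y)+\sum_{j\le i}t_jG^jy$, and let $D_i$ be the event that $\max_y\operatorname{gap}(h_i(y))\le t_ia\sqrt d$. Applying (5) conditionally on $G^1,\dots,G^{i-1}$ for each $i$ gives
$$\mathrm P(D_1\cap\dots\cap D_J)\le e^{-(A+1)d}.$$
Except with probability $2JK2^de^{-(A+2)d}$, we have $\|G^jy\|_\infty\le H\sqrt d$ for all $j$ and all $y\in T$. In that case
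$$\|h_J(y)-h_i(y)\|_\infty\le2rt_iH\sqrt d\le t_ia\sqrt d/4 .$$
If in addition $\max_y\operatorname{gap}(h_J(y))\le t_Ja\sqrt d/2$, then all $D_i$ occur, since the gap is 2-Lipschitz. The two probabilities above sum to at most $e^{-Ad}$ for large $d$. This proves the lemma with $c_1=t_Ja/2$. ∎

*Proof of the theorem.* By (G1) with $t=2\sqrt d$, each of the events
$$E_l=\{\|W^{(l)}-\bar W^{(l)}\|_{\rm op}\le s_l(2\sqrt\Lambda+2)\},\qquad 1\le l\le L+1,$$
fails with probability at most $e^{-2d}$. On their intersection, $\|w\|\le R:=\Lambda(2\sqrt\Lambda+3)$. By (2) and induction over the layers, there is $C_0=C_0(L,\Lambda)\ge1$ such that
$$\|g_v^{(l)}(z)\|_2\le C_0\sqrt d,\qquad\|f_v(z)-f_{v'}(z)\|_2\le C_0\sqrt d\,\|v-v'\|\tag{6}$$
for all $z\in[0,1]^d$, all $0\le l\le L$, and all parameters $v,v'$ of norm at most $R+1$. The first bound involves only the first $l$ layers. Put
$$C=\max\{R,\Lambda(C_0+1)\},\qquad q=\lceil1/\rho\rceil,\qquad A=2+\log q .$$

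Divide $[0,1]^d$ into $q^d$ closed subcubes $Q$ of side $1/q$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most $2^de^{-d/8}$ vertices of $Q$. Greedy selection therefore gives a set $S_Q^0$ of at least $e^{d/8}$ vertices with mutual Euclidean distances at least $\delta_0\sqrt d$, where $\delta_0=1/(2q)$.

We construct sets $S_Q^l\subseteq S_Q^0$ with $|S_Q^l|\ge2^{-l}e^{d/8}$ and constants $\delta_l>0$ such that the vectors $g_w^{(l)}(z)/\sqrt d$, $z\in S_Q^l$, are distinct and form a $\delta_l$-code $T_Q^l$. For large $d$ we have $2^{-L}e^{d/8}\ge e^{d/10}$, so these sets are large enough.

Condition on the first $l-1$ layers. Assume that $E_1,\dots,E_{l-1}$ hold and that all $S_Q^{l-1}$ have been constructed from these layers. Apply Lemma A.1 to each $T_Q^{l-1}$ with
$$h(y)=\sqrt d\,\bar W^{(l)}y+b^{(l)},\qquad G=\sqrt d\,(W^{(l)}-\bar W^{(l)}).$$
By (6), $\|h(y)\|_2\le C\sqrt d$, and on $E_l$ we have $\|G\|_{\rm op}\le C\sqrt d$. So, except with probability $e^{-2d}+q^de^{-Ad}=2e^{-2d}$, the event $E_l$ holds and all $S_Q^l$ exist. The norm bound for $T_Q^l$ follows from (6).

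Now condition on all hidden layers. On $T_Q^L$ the logits divided by $s_{L+1}$ have the form required by Lemma A.2. Except with probability $2e^{-2d}$, the event $E_{L+1}$ holds and every $Q$ contains a point $z_Q$ with $m_w(z_Q)\ge c_1\sqrt d/\Lambda$. The total failure probability is at most $2(L+1)e^{-2d}\le e^{-d}$ for large $d$.

Finally, put
$$c=\min\Big\{1,\ \frac{c_1}{\Lambda(2C_0+1)},\ \frac1{2C_0(R+1)}\Big\}.$$
Let $\|w'-w\|\le c$ and $x\in[0,1]^d$, and choose a subcube $Q$ containing $x$. Then $\|z_Q-x\|_\infty\le\rho$, and by (6),
$$m_{w'}(z_Q)\ge c_1\sqrt d/\Lambda-2C_0c\sqrt d\ge c\sqrt d .$$
Applying (6) to $w'$ and the zero parameters gives $m_{w'}\le2C_0(R+1)\sqrt d\le\sqrt d/c$ on the whole cube. ∎
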